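# The Value of a Nearly Optimal Basis in Quantum Algorithms for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Interior Point Method of Mohammadisiahroudi, Fakhimi, and Terlaky works on the tableau of an arbitrary predefined basis. This paper asks how much of that tableau must be read when the basis is only $k$ pivots from optimal. For a problem with $n$ variables, the exact optimal value can be found with $O(k^2n\log n)$ classical queries and, for fixed $k$, with $\tilde O(n^{k/(k+1)})$ quantum queries. Neither bound involves a condition number or the precision. We also prove a quantum lower bound of $\tilde\Omega(n^{1-\frac12(2/3)^{\lfloor\log_2k\rfloor}})$. Hence the optimal exponent is $1/2$ for one pivot, is $2/3$ for two pivots, and tends to $1$ as $k$ grows. In particular, no Iterative Refinement scheme can preserve the $\tilde O(\sqrt n)$ query complexity of low-precision quantum solvers, even two pivots from optimality.

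## 1 Introduction

A Linear Optimization (LO) problem often comes with a basis that is nearly correct, such as the optimal basis of a related problem. The Simplex method is routinely restarted from such a basis. Interior Point Methods also use bases, mainly to precondition Newton systems.

In the Quantum Interior Point Method of Mohammadisiahroudi, Fakhimi, and Terlaky [17], a basis $\hat B$ is chosen once, and the constraint matrix is replaced by $\hat A=A_{\hat B}^{-1}A$. Every iteration solves a modified normal equation system built from $\hat A$, and Iterative Refinement (IR) [13] raises the precision. The basis is arbitrary, and its distance from optimality plays no role in their analysis. Yet suppose that the problem is nondegenerate and that $\hat B$ differs from the optimal basis in $k$ indices. Near the end of the central path, the modified system then differs from the identity by a matrix of rank at most $2k$ and a vanishing term. This suggests a question: *what can a quantum algorithm gain from a predefined basis that is $k$ pivots from optimal?*

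We measure cost by queries to entries of the tableau. Without a promise on the basis, order $n^2$ quantum queries are necessary [4]. If the $k$ entering variables are known, the problem has dimension $k$. Sampling methods in the style of Clarkson [10] then apply, and $\tilde O(\sqrt n)\,\mathrm{poly}(k)$ quantum queries suffice [18]; see also [5]. The same holds if the leaving variables are known. In our question, both sets are unknown.

The closest classical results concern matrix games. A strict saddle point can be found with $O(n)$ queries, whereas locating a non-strict one takes $\Omega(n^2)$ queries [7, 11]. Maiti et al. [16] find all equilibria with $\tilde O(k^5n)$ queries when these are supported on $k$ rows and $k$ columns.

Quantum algorithms solve matrix games to fixed precision with $\tilde O(\sqrt n)$ queries [3], and one might hope to keep this cost at high precision by IR. Graven and Nannicini [14] showed that the standard IR scheme can produce exponentially large solutions when the solver returns basic solutions. Their obstacle concerns that scheme and depends on the behavior of the solver.

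Let $Q_k(n)$ be the quantum query complexity of computing the optimal value when there are at most $n$ variables and some optimal basis is within $k$ pivots of $\hat B$. We prove that, for fixed $k\ge1$ and $d=\lfloor\log_2k\rfloor$,
$$
\Omega\Big((n/\log n)^{1-\frac12(2/3)^d}\Big)\ \le\ Q_k(n)\ \le\ O\big(n^{k/(k+1)}\log^6n\big).
$$
The classical complexity lies between $\Omega(n)$ and $O(k^2n\log n)$. Thus a polynomial quantum advantage exists for every fixed $k$, but it is quadratic only for $k=1$. If the primal and dual optimal solutions are unique, both algorithms also return the optimal basis. For games with a unique equilibrium, this lowers the factor $k^5$ of [16] to $k^2$. To our knowledge, for fixed $k\ge2$, neither a sublinear quantum algorithm nor a lower bound above $\sqrt n$ was known.

Several ideas are borrowed. Passing to a matrix of subproblem values follows [16]. Random elimination is used in quantum minimum finding [12] and sink finding [20]. Our lower bound builds on the collision lower bound [1] and on Zhandry's small-range distributions and interpolation argument [21]. Its recursion $t\mapsto n^{1/3}t^{2/3}$ appears, with a different construction, in the work of Bun and Thaler [8]. Sherstov [19] obtained exponents tending to $1$ for functions with constant-size certificates. In LO, a sparse primal certificate and a sparse dual certificate must both be concealable in the same real matrix, and our construction is designed for this purpose.

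The rest of the paper has five sections. Section 2 collects tools from query complexity, and Section 3 defines the problem. Section 4 presents the algorithms. Section 5 proves the lower bound and its consequence for IR. Section 6 compares the results and states their limitations.

## 2 Quantum Query Algorithms

We write $[p]=\{1,\dots,p\}$, $e$ for the all-one vector, and $\mathbf 1_j$ for a unit vector. The notations $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of $\log n$.

**Definition 2.1.** An input is a string $\xi\in\Sigma^p$ over a finite alphabet, which is identified with an abelian group. A quantum query is the unitary $|j,a\rangle\mapsto|j,a+\xi_j\rangle$. Other operations are free, and an algorithm must succeed with probability at least $2/3$.

A function on $\Sigma^p$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates. We use two known results.

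**Theorem 2.1** ([2, 9, 15]). *Fix $k\ge1$ and a predicate of $(S,(\xi_j)_{j\in S})$. With $O(p^{k/(k+1)})$ quantum queries, one can decide whether some $S\subseteq[p]$ with $|S|\le k$ satisfies the predicate.*

**Theorem 2.2** ([6, 1]). *The acceptance probability of a quantum algorithm with $T$ queries is a function $\Sigma^p\to[0,1]$ of degree at most $2T$.*

We also use Markov's inequality for polynomials: if $g:[0,1]\to[0,1]$ is a polynomial of degree at most $t$, then $|g'(0)|\le t^2$. The next lemma applies an interpolation argument of the kind used in [21] to all coefficients of a polynomial.

**Lemma 2.1.** *Let $t\geq1$, and let $h(z)=\sum_{s=0}^th_sz^s$ satisfy $|h(1/r)|\le1$ for all integers $r\ge1$. Put $R=8t^3(1+\ln t)$. Then*
$$|h_s|\le2\,(37R/s^2)^s\qquad\text{for } s\ge1.$$

*Proof.* For $i\in[t]$, put $\rho_i=R/i^2$ and $r_i=\lceil\rho_i\rceil$. For $i\ne j$, we have
$$
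\epsilon_{ij}:=\frac1{|\rho_i-\rho_j|}=\frac{i^2j^2}{R(i+j)|i-j|}\le\frac{t^3}{R|i-j|},
$$
so $\sum_{i\ne j}\epsilon_{ij}\le1/4$ for each $j$. Moreover, $|r_i-r_j|\ge(1-\epsilon_{ij})|\rho_i-\rho_j|$ and $r_j\le(1+t^2/R)\rho_j$. Hence
$$
\prod_{i\ne j}\Big|1-\frac{r_i}{r_j}\Big|
\ge\frac34\exp(-\tfrac18)\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|
=\frac34\exp(-\tfrac18)\frac{(t+j)!\,(t-j)!}{2\,(t!)^2}\ge\frac14 .
$$
By continuity, $|h(0)|\le1$. Lagrange interpolation at $0,1/r_1,\dots,1/r_t$ gives
$$
h(z)=h(0)\prod_i(1-r_iz)+\sum_jh(1/r_j)\,r_jz\prod_{i\ne j}\frac{1-r_iz}{1-r_i/r_j}.
$$
Thus $|h_s|\le(1+4s)E_s$, where $E_s$ is the $s$th elementary symmetric polynomial of $r_1,\dots,r_t$. Since $r_i\le2R/i^2$ and $\prod_{i\ge1}(1+x^2/i^2)=\sinh(\pi x)/(\pi x)$, we have $E_s\le(2\pi^2R)^s/(2s+1)!$. The claim follows from $(2s)!\ge(2s)^{2s}\exp(-2s)$. ∎

## 3 The Linear Optimization Problem

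Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$. Fix a basis $\hat B$, not necessarily feasible, with complement $\hat N$. Its tableau consists of
$$F=A_{\hat B}^{-1}A_{\hat N},\qquad \hat b=A_{\hat B}^{-1}b,\qquad \hat c=c_{\hat N}-F^Tc_{\hat B}.$$
The rows of $F$ are indexed by $\hat B$ and its columns by $\hat N$. From now on, $x$ denotes the nonbasic variables and $u$ the dual slacks of the basic variables. After dropping the constant $c_{\hat B}^T\hat b$, the primal and dual problems are
$$
\text{(P)}\ \ \min\{\hat c^Tx: Fx\le\hat b,\ x\ge0\},\qquad
\text{(D)}\ \ \max\{-\hat b^Tu: \hat c+F^Tu\ge0,\ u\ge0\}.
$$
We assume that both are feasible and denote their optimal value by $v^*$. A query reads one entry of $F$, $\hat b$, or $\hat c$. The entries belong to a finite set of rationals, on which our upper bounds do not depend.

**Definition 3.1.** The *distance* of the problem is the minimum of $|B^*\setminus\hat B|$ over all bases $B^*$ that are primal and dual feasible.

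Suppose that the distance is at most $k$ and is attained by $B^*$, with basic solutions $x^*$ and $u^*$. Then $x^*$ is supported on $J^*=B^*\setminus\hat B$, and $u^*$ is supported on $I^*=\hat B\setminus B^*$.

Let $\mathcal I$ and $\mathcal J$ be the families of subsets of size at most $k$ of $\hat B$ and $\hat N$, respectively. Each has at most $n^k$ members. For $(I,J)\in\mathcal I\times\mathcal J$, define
$$
W(I,J)=\inf\{\hat c_J^Tx_J: F_{IJ}x_J\le\hat b_I,\ x_J\ge0\}\in[-\infty,+\infty].
$$

**Lemma 3.1.** *For all $I\in\mathcal I$ and $J\in\mathcal J$,*
$$W(I,J^*)\le v^*\le W(I^*,J).\tag{1}$$
*If (P) and (D) have unique optimal solutions, then the first inequality is strict unless $I\supseteq I^*$, and the second is strict unless $J\supseteq J^*$.*

*Proof.* The point $x^*$ is feasible for the subproblem $(I,J^*)$. If $x$ is feasible for the subproblem $(I^*,J)$, then
$$
\hat c^Tx=v^*+(\hat c+F^Tu^*)^Tx+(u^*)^T(\hat b-Fx)\ge v^*.\tag{2}
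$$
This proves (1).

Unique optimal solutions are strictly complementary. Hence $x^*$ and $u^*$ have supports exactly $J^*$ and $I^*$, and these sets are also the tight constraints of (D) and (P), respectively. The matrix $F_{I^*J^*}$ is nonsingular because $B^*$ is a basis.

If $W(I^*,J)=v^*$, then equality holds in (2) for some $x$ supported on $J$. This forces $\operatorname{supp}x\subseteq J^*$ and $F_{I^*J^*}x_{J^*}=\hat b_{I^*}$. So $x=x^*$ and $J\supseteq J^*$.

If $W(I,J^*)=v^*$, then $x^*$ is optimal for that subproblem. By complementary slackness, its optimal multiplier $u$ is supported on $I\cap I^*$ and satisfies $(\hat c+F^Tu)_{J^*}=0$. So $u=u^*$ and $I\supseteq I^*$. ∎

**Remark 3.1.** The algorithms below use only comparisons and property (1). If the optimal solutions are unique, replace $W(I,J)$ by the tuple $(W(I,J),\,|J|-|I|,\,I,\,J)$, ordered lexicographically. By Lemma 3.1, property (1) then holds with the tuple of $(I^*,J^*)$ in place of $v^*$. The algorithms therefore return the optimal basis.

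## 4 Sampling Methods

Both methods maintain families $\mathcal R\subseteq\mathcal I$ and $\mathcal C\subseteq\mathcal J$, which are initially empty. Define
$$
\underline W(J)=\max_{I\in\mathcal R}W(I,J),\qquad \overline W(I)=\min_{J\in\mathcal C}W(I,J),
$$
where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. As the families grow, $\underline W$ can only increase and $\overline W$ can only decrease. By (1), we always have
$$\underline W(J^*)\le v^*\le\overline W(I^*).\tag{3}$$

### 4.1 The classical method

Call a pair $(I,J)$ *open* if $\underline W(J)<\overline W(I)$.

> **Algorithm 1**
> 1. Read $\hat b$ and $\hat c$.
> 2. While an open pair exists, choose one, $(I',J')$, uniformly at random. Read the rows $I'$ and the columns $J'$ of $F$. Add $I'$ to $\mathcal R$ and $J'$ to $\mathcal C$.
> 3. Return $\max_I\overline W(I)$.

**Theorem 4.1.** *Algorithm 1 always returns $v^*$. Its expected number of queries is at most $n+kn(2k\log_2n+2)$.*

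*Proof.* The entries read so far determine $\underline W$ and $\overline W$. At termination, $\overline W(I)\le\underline W(J^*)$ for all $I$, so the output equals $v^*$ by (3).

A pair that is not open never becomes open. An open pair $(I,J)$ stays open after the choice of $(I',J')$ only if
$$W(I',J)<W(I,J').$$
Exchanging the two pairs reverses this inequality. For two independent uniform open pairs, it therefore holds with probability at most $1/2$. Thus each iteration at least halves the expected number of open pairs.

It follows that more than $t$ iterations occur with probability at most $n^{2k}2^{-t}$. The expected number of iterations is at most $2k\log_2n+2$, and each reads at most $kn$ entries. ∎

### 4.2 Total query complexity of the quantum method

Searching for an open pair involves $2k$ indices, so Theorem 2.1 would give the exponent $2k/(2k+1)$. To obtain $k/(k+1)$, we sample the two sides separately.

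Given an ordering of $\mathcal J$, call $J$ a *record* if $\underline W(J)$ is strictly smaller than the value of every earlier set. Given an ordering of $\mathcal I$, call $I$ a record if $\overline W(I)$ is strictly larger than the value of every earlier set.

> **Algorithm 2**
> 1. Repeat $\lceil k\log_2n\rceil+3$ times: order $\mathcal I$ and $\mathcal J$ independently and uniformly at random, find all records of both orderings, and then add them to $\mathcal R$ and $\mathcal C$.
> 2. Order $\mathcal I$ randomly once more, and return the value $\overline W$ of the last record.

**Lemma 4.1.** *Algorithm 2 returns $v^*$ with probability at least $63/64$.*

*Proof.* Put
$$\mathcal J^{\le}=\{J:\underline W(J)\le v^*\},\qquad \mathcal I^{>}=\{I:\overline W(I)>v^*\}.$$
These families only shrink. Suppose that both are nonempty at the start of an iteration. Their first members $J'$ and $I'$ in the random orderings are records. They are also independent and uniform in their respective families.

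Let $\pi$ be the fraction of pairs in $\mathcal I^>\times\mathcal J^\le$ with $W(I,J)\le v^*$. A set $J$ stays in $\mathcal J^\le$ only if $W(I',J)\le v^*$. The number of such sets depends only on $I'$ and has mean $\pi|\mathcal J^\le|$. A set $I$ stays in $\mathcal I^>$ only if $W(I,J')>v^*$. The number of such sets depends only on $J'$ and has mean $(1-\pi)|\mathcal I^>|$.

Thus the product $|\mathcal I^>||\mathcal J^\le|$ shrinks in expectation by the factor $\pi(1-\pi)\le1/4$. After Step 1, it is zero with probability at least $63/64$. Since $J^*\in\mathcal J^\le$ by (3), this means that $\mathcal I^>$ is empty. The output $\max_I\overline W(I)$ then equals $v^*$ by (3). ∎

**Theorem 4.2.** *For every fixed $k\ge1$, we have $Q_k(n)=O(n^{k/(k+1)}\log^6n)$.*

*Proof.* The $i$th set of a random ordering is a record with probability at most $1/i$. Hence the expected total number of records is $O(\log^2n)$. Abort if the number exceeds twenty times this bound, which happens with probability at most $1/20$.

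The sets in $\mathcal R$ then cover $O(\log^2n)$ rows. Read the corresponding entries of $\hat b$. Let $\xi_j$ consist of $\hat c_j$ and the entries of column $j$ in these rows. A query to $\xi_j$ costs $O(\log^2n)$ tableau queries, and $\underline W(J)$ is a function of $(\xi_j)_{j\in J}$.

The next record is the earliest $J$ whose value is below that of the current record. The ordering is known, so Theorem 2.1 decides whether such a set occurs before a given position. Binary search finds the next record, or shows that none exists, with $O(\log n)$ decisions. Records of $\mathcal I$ are found in the same way.

There are $O(\log^3n)$ decisions in total. Repeating each $O(\log\log n)$ times makes all of them correct with probability at least $19/20$. The total error is below $1/3$, and multiplying the costs proves the bound. ∎

## 5 A Lower Bound and Iterative Refinement

The hard instances replace a column $\xi$ by two columns $\xi+z$ and $\xi-z$ at random positions, where $z$ is much larger than $\xi$. An LO solution can use $\xi$ by averaging the pair, whereas an algorithm must first find the pair. Repeating this operation $d$ times hides one column in $2^d$ columns. We first measure the effect of a single step.

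### 5.1 Splitting a string

A *sharing scheme* assigns to each symbol of $\Sigma$ a random pair $(X^+,X^-)\in\Sigma'\times\Sigma'$ whose two marginal distributions do not depend on the symbol.

For $\xi\in\Sigma^q$, define the random string $\mathrm{Split}_r(\xi)\in(\Sigma')^{p}$ by the following independent choices.

1. For each label $\lambda\in[r]$, choose $\beta(\lambda)\in[q]$ uniformly and draw shares $(X_\lambda^+,X_\lambda^-)$ of $\xi_{\beta(\lambda)}$.
2. For each position $j\in[p]$, choose a label $\lambda(j)$ and a sign $\sigma(j)$ uniformly, and write $X_{\lambda(j)}^{\sigma(j)}$ at that position.

**Lemma 5.1.** *Let $P:(\Sigma')^p\to[0,1]$ have degree at most $t$, where $t\geq1$, and let $0<\delta<1$. There is a function $P':\Sigma^q\to[0,1]$ of degree at most*
$$
t'=\Big\lceil\max\Big\{25\sqrt{t^3(1+\ln t)/r},\ \log_2(4/\delta)\Big\}\Big\rceil
$$
*such that $|P'(\xi)-\mathbb E\,P(\mathrm{Split}_r(\xi))|\le\delta$ for every $\xi\in\Sigma^q$.*

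*Proof.* Let $r$ vary over the positive integers, and put $z=1/r$. Consider a term $f$ of $P$ that depends on a set $S$ of at most $t$ positions. Equality of labels induces a partition of $S$. A given partition $\Pi$ has probability
$$z^{|S|-|\Pi|}\prod_{a=1}^{|\Pi|-1}(1-az).$$

Conditioned on $\Pi$, the blocks are independent, and their distributions do not depend on $r$. The distribution of a singleton block does not depend on $\xi$. The distribution of any other block is an average over $a\in[q]$ of distributions that depend only on $\xi_a$. There are at most $|S|-|\Pi|$ non-singleton blocks. Hence $\mathbb E[f\mid\Pi]$ has degree at most $|S|-|\Pi|$ as a function of $\xi$.

Summing over the terms and partitions gives
$$
\mathbb E\,P(\mathrm{Split}_r(\xi))=\sum_{s=0}^th_s(\xi)\,r^{-s}\qquad\text{for all } r\ge1,
$$
where $h_s$ has degree at most $s$. The left-hand side lies in $[0,1]$, so Lemma 2.1 applies for each $\xi$.

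Now return to the given $r$. For $s>t'$, we have $37R/(rs^2)\le1/2$. The terms with $s>t'$ therefore contribute at most $2^{1-t'}\le\delta/2$ in absolute value. Let $\tilde P$ be the sum of the remaining terms. Then $P'=(\tilde P+\delta/2)/(1+\delta)$ has the required properties. ∎

### 5.2 The hard instances

Fix $d\ge0$ and a large integer $q$. Set
$$
C=2d+12,\qquad q_\ell=C^{2\ell}q,\qquad r_\ell=Cq_{\ell-1},\qquad N=q_d,\qquad M=N^3.
$$
A *random forest* consists of independent, uniformly random maps
$$
\beta_\ell:[r_\ell]\to[q_{\ell-1}],\qquad \lambda_\ell:[q_\ell]\to[r_\ell],\qquad \sigma_\ell:[q_\ell]\to\{\pm1\}\qquad(\ell\in[d]).
$$
Let $\mathcal K$ consist of the pairs $(0,a)$ with $a\in[q]$ and the pairs $(\ell,\lambda)$ with $\ell\in[d]$ and $\lambda\in[r_\ell]$. The first component of $\kappa\in\mathcal K$ is its *level* $|\kappa|$. The set $\mathcal K$ has at most $N$ elements. Define vectors in $\mathbb Z^{\mathcal K}$ by
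$$
\Phi_0(a)=\mathbf 1_{(0,a)},\qquad
\Phi_\ell(j)=\Phi_{\ell-1}\big(\beta_\ell(\lambda_\ell(j))\big)+\sigma_\ell(j)\,\mathbf 1_{(\ell,\lambda_\ell(j))}.\tag{4}
$$
Let $\Phi$ be the matrix with columns $\Phi_d(1),\dots,\Phi_d(N)$. Each column has exactly one nonzero entry on each level, and that entry is $1$ on level $0$.

**Lemma 5.2.** *For each $a\in[q]$, with probability at least $0.99$, there is a probability vector $x^0$ with at most $2^d$ nonzero entries such that $\Phi x^0=\mathbf 1_{(0,a)}$.*

*Proof.* Fix $i\in[q_{\ell-1}]$. Except with probability at most $\exp(-C)$, some label $\lambda$ has $\beta_\ell(\lambda)=i$. Except with probability at most $2\exp(-C/2)$, the first such label occurs at positions $j^+$ and $j^-$ with opposite signs. In that case, (4) gives
$$\Phi_{\ell-1}(i)=\tfrac12\big(\Phi_\ell(j^+)+\Phi_\ell(j^-)\big).$$
Apply this recursively, starting from $a$. The maps of different levels are independent, and fewer than $2^d$ indices are split. The failure probability is at most $3\cdot2^d\exp(-C/2)<0.01$. ∎

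Let $\Psi$ be an independent copy of $\Phi$. Let $Z\in\mathbb Z^{\mathcal K\times\mathcal K}$ be independent of both, with independent entries $Z_{\kappa\kappa'}$ uniform on the integers of absolute value at most $M^{|\kappa|+|\kappa'|}$. Let $z^*$ be the vector that equals $-1$ on level $0$ and $0$ elsewhere. We define three distributions of $N\times N$ matrices.

- $\mathcal D_0$ is the distribution of $G=\Psi^TZ\Phi$.
- $\mathcal D_-$ is defined in the same way, after column $(0,a^*)$ of $Z$ is replaced by $z^*$ for a uniform $a^*\in[q]$.
- $\mathcal D_+$ is the distribution of $-G^T$ for $G\sim\mathcal D_-$.

The product form makes $\mathcal D_0$ invariant under $G\mapsto-G^T$. This is why it can conceal either a primal or a dual certificate.

All entries of $G$ have absolute value at most $(1+M+\dots+M^d)^2\le4M^{2d}$. With $K=4M^{2d}+2$, we associate to $G$ the packing problem with tableau
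$$
F=\begin{pmatrix}G&e\\-e^T&0\end{pmatrix}+Kee^T,\qquad\hat b=e,\qquad\hat c=-e.\tag{5}
$$
Its standard form has $n=2N+2$ variables, and all entries of $F$ are positive integers.

**Lemma 5.3.** *For $G\sim\mathcal D_\pm$, with probability at least $0.99$, problem (5) has distance at most $2^d$ and optimal value $-1/(K\pm1)$.*

*Proof.* Let $G\sim\mathcal D_-$, and take $x^0$ from Lemma 5.2 for $a=a^*$. Then $Gx^0=\Psi^Tz^*=-e$. Put
$$x=\frac{(x^0,0)}{K-1},\qquad u=\frac{\mathbf 1_{N+1}}{K-1}.$$
We have $Fx=e$ and $F^Tu\ge e$, with equality in the first $N$ coordinates. Both objective values equal $-1/(K-1)$, so both solutions are optimal.

By Carathéodory's theorem, we may shrink the support $J$ of $x$ until the corresponding columns of $F$ are linearly independent, while keeping $Fx=e$ and $x\ge0$. The last row of $F$ is positive, so there is a set $I\ni N+1$ for which $F_{IJ}$ is nonsingular. Exchanging $I$ for $J$ in $\hat B$ gives a basis with basic solutions $x$ and $u$. Its distance from $\hat B$ is $|J|\le2^d$.

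For $G\sim\mathcal D_+$, we obtain a probability vector $u^0$ with at most $2^d$ nonzero entries and $G^Tu^0=e$. Take $u=(u^0,0)/(K+1)$ and $x=\mathbf 1_{N+1}/(K+1)$. Then $F^Tu=e$ and $Fx\le e$, with equality in the first $N$ coordinates. The same argument applies with rows and columns exchanged. ∎

### 5.3 Query complexity of the hard instances

Put
$$
\bar q=\frac{q}{2500(1+\ln q)},\qquad \tau_\ell=\bar q^{\,1-\frac12(2/3)^\ell}.
$$
Then $\tau_0=\sqrt{\bar q}$ and $\tau_{\ell-1}=\tau_\ell^{3/2}/\sqrt{\bar q}$.

**Lemma 5.4.** *Let $P$ be a $[0,1]$-valued function of degree at most $\tau_d$ on the integer $N\times N$ matrices with entries of absolute value at most $4M^{2d}$. If $q$ is large enough in terms of $d$, then*
$$|\mathbb E_{\mathcal D_\pm}P-\mathbb E_{\mathcal D_0}P|\le1/20.$$

*Proof.* Replacing $P(G)$ by $P(-G^T)$ shows that it suffices to treat $\mathcal D_-$. We prove the bound for each fixed $\Psi$, in three steps.

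**Step 1: the columns arise by repeated splitting.** Let
$$\Sigma_\ell=\{v\in\mathbb Z^{\mathcal K}:|v_\kappa|\le M^{|\kappa|+\ell}\text{ for all }\kappa\}.$$
For $\ell\ge1$, the column $Z_{(\ell,\lambda)}$ of $Z$ is uniform on $\Sigma_\ell$ under both distributions. Let $\langle v\rangle_\ell\in\Sigma_\ell$ denote the reduction of each coordinate $v_\kappa$ modulo $2M^{|\kappa|+\ell}+1$. Define $\xi^0_a=Z_{(0,a)}\in\Sigma_0$ and
$$
\xi^\ell_j=\Big\langle\xi^{\ell-1}_{\beta_\ell(\lambda_\ell(j))}+\sigma_\ell(j)\,Z_{(\ell,\lambda_\ell(j))}\Big\rangle_\ell .
$$
For fixed $v$ and uniform $z\in\Sigma_\ell$, both $\langle v+z\rangle_\ell$ and $\langle v-z\rangle_\ell$ are uniform on $\Sigma_\ell$. This is a sharing scheme, and $\xi^\ell=\mathrm{Split}_{r_\ell}(\xi^{\ell-1})$.

For $v\in\Sigma_{\ell-1}$, the reduction changes coordinate $\kappa$ of $v+z$ or $v-z$ only if $|z_\kappa|>M^{|\kappa|+\ell}-|v_\kappa|$. This has probability at most $1/M$. There are at most $N^2$ choices of a level, a label, and a coordinate. With probability at least $1-1/N$, no reduction changes anything. In that event, (4) gives $\xi_j^d=Z\Phi_d(j)$, and hence $G=\Psi^T\xi^d$.

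**Step 2: each level lowers the degree.** Define $P_d(\xi)=P(\Psi^T\xi)$ on $\Sigma_d^N$. Each entry of $\Psi^T\xi$ has absolute value at most $2M^{2d}$ and depends on one symbol $\xi_j$. So $P_d$ is well defined and has degree at most $\tau_d$.

Let $\delta=1/(50(d+1))$. For $1\le t\le\tau_\ell$, the inequalities $\tau_\ell\le q\le r_\ell$ give
$$25\sqrt{t^3(1+\ln t)/r_\ell}\le\frac{\tau_\ell^{3/2}}{2\sqrt{\bar q}}=\frac{\tau_{\ell-1}}2 .$$
For large $q$, Lemma 5.1 therefore produces $[0,1]$-valued functions $P_{d-1},\dots,P_0$, where $P_\ell$ has degree at most $\tau_\ell$. Under either distribution,
$$|\mathbb E\,P(G)-\mathbb E\,P_0(\xi^0)|\le1/N+d\delta.\tag{6}$$

**Step 3: the remaining problem is a search.** Under $\mathcal D_0$, the symbols of $\xi^0$ are independent and uniform on $\Sigma_0$. Under $\mathcal D_-$, one random symbol is replaced by $z^*$. Let $g(\alpha)$ be the mean of $P_0$ when each uniform symbol is independently replaced by $z^*$ with probability $\alpha$. Then $g:[0,1]\to[0,1]$ is a polynomial of degree at most $\tau_0$, and
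$$g'(0)=q\,\big(\mathbb E_{\mathcal D_-}P_0-\mathbb E_{\mathcal D_0}P_0\big).$$
By Markov's inequality, these two means differ by at most $\tau_0^2/q\le1/2500$. Together with (6), the total difference is at most $2/N+2d\delta+1/2500$. This is below $1/20$ for large $q$. ∎

**Theorem 5.1.** *For every fixed $k\ge1$ and $d=\lfloor\log_2k\rfloor$,*
$$Q_k(n)=\Omega\Big((n/\log n)^{1-\frac12(2/3)^d}\Big).$$
*The bound holds already for approximating the optimal value of a packing problem with $O(\log n)$-bit integer data to a suitable inverse polynomial precision.*

*Proof.* Choose the largest $q$ with $2N+2\le n$, so that $q=\Theta(n)$. The two values in Lemma 5.3 differ by more than $2/K^2$, and $K$ is polynomially bounded in $n$. An algorithm with precision $1/K^2$ therefore distinguishes them.

Let the algorithm accept when it identifies the value belonging to $\mathcal D_-$. It accepts with probability at least $0.66$ under $\mathcal D_-$ and at most $0.34$ under $\mathcal D_+$. If it made at most $\tau_d/2$ queries, Theorem 2.2 and Lemma 5.4 would bound the difference by $0.1$. ∎

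**Remark 5.1.** For $d=0$, the distributions $\mathcal D_\pm$ differ from $\mathcal D_0$ in one random row or column. A classical algorithm with $T$ queries meets that line with probability at most $T/q$. Hence $\Omega(n)$ classical queries are necessary for every $k\ge1$.

The instances (5) are benign in terms of the parameters of [17]. They satisfy the interior point condition, since one can take $x$ small and $u$ large. In the event of Lemma 5.3, all optimal variables and slacks are at most $2K/(K-1)\le3$, so the solution bound $\omega$ can be taken to be $3$. Since the tableau contains an identity block, its condition number satisfies $\kappa_{\hat A}\le\|\hat A\|$, which is polynomially bounded in $n$. Theorem 5.1 thus has the following consequence.

**Corollary 5.1.** *For every $\gamma<1$, there is a constant $k$ such that no quantum algorithm approximates $v^*$ to precision $\zeta$, on all problems of distance at most $k$, with*
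$$n^\gamma\operatorname{polylog}\big(n,1/\zeta,\omega,\|\hat A\|,\kappa_{\hat A}\big)$$
*queries. For $\gamma<2/3$, one can take $k=2$.*

An IR scheme with polylogarithmically many rounds, each making $\tilde O(\sqrt n)$ tableau queries, would be such an algorithm. No such scheme exists, whatever its refining problems and its solver may be.

## 6 Conclusion

Table 1 summarizes the query complexity of finding the exact optimal value for fixed $k$.

| Distance $k$ | Classical | Quantum lower bound | Quantum upper bound |
|---|---|---|---|
| 1 | $\tilde\Theta(n)$ | $\tilde\Omega(n^{1/2})$ | $\tilde O(n^{1/2})$ |
| 2 | $\tilde\Theta(n)$ | $\tilde\Omega(n^{2/3})$ | $\tilde O(n^{2/3})$ |
| 4 | $\tilde\Theta(n)$ | $\tilde\Omega(n^{7/9})$ | $\tilde O(n^{4/5})$ |
| $2^d$ | $\tilde\Theta(n)$ | $\tilde\Omega(n^{1-\frac12(2/3)^d})$ | $\tilde O(n^{1-1/(2^d+1)})$ |

*Table 1: Tableau queries needed when the predefined basis is $k$ pivots from optimal.*

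A nearly optimal basis reduces the classical query cost from quadratic to nearly linear. Quantum queries save a further power of $n$, whose exponent decays polynomially in $k$. By monotonicity in $k$, both complexities are $n^{1+o(1)}$ whenever $k\to\infty$ and $k=n^{o(1)}$.

The results have four limitations. First, the upper bounds count queries only, and a direct implementation takes $n^{O(k)}$ other operations. Second, the quantum exponents do not match for $k\ge3$. Third, the hard instances are degenerate, and we have not proved the lower bound under the promise of unique optimal solutions. Finally, the lower bound concerns access to entries, so it does not cover a quantum memory that also stores precomputed aggregates of the tableau.
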